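\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\M}{\bm M}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}
\title{Sharp Sample Size and Scaling Thresholds for\\ Decentralized Robust Kernel-Based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized robust kernel gradient descent algorithm of Yu, Shi and Zhou. Let $r>\frac12$ and $0<s\le1$ be the regularity and capacity indices, and let $T=|D|^{1/(2r+s)}$, where $|D|$ is the total sample size. On networks of bounded degree with a constant stepsize, each agent attains the minimax rate $T^{-r}$, with no logarithmic loss, once the local sample size satisfies $n\gtrsim\Gamma T^{2r}$. Here $\Gamma$ is a weighted sum of collision probabilities of the random walk on the network. We prove a matching lower bound for symmetric communication matrices. For a windowing function of order $p$, we lower the requirement on the robustness scaling parameter from $\sigma^{2p}\ge T^{p+r+1}$ to $\sigma^{2p}\gtrsim T^r\log|D|$. For the Cauchy, Welsch and Fair losses the logarithm can be removed, and the resulting order is sharp. Under symmetric noise with only a finite variance, a polylogarithmic $\sigma$ suffices for these losses when $r\le1$. Finally, with a small stepsize the minimax rate is attained even if each agent holds one observation.
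\end{abstract}

\section{Introduction}

When data are spread over many machines, a basic question is how finely they can be split before accuracy is lost. For kernel regression this question was first studied for divide-and-conquer methods, in which a server averages local estimators \cite{zdw,lz}. Decentralized methods have no server, and each agent talks only to its neighbors \cite{no}. The answer then depends on the network. If a robust loss is used, a second question arises: how far can the loss be from the square loss?

Let $\mathcal X$ be a compact metric space and $\rho$ a Borel probability measure on $\mathcal X\times\mathbb R$. We wish to estimate $f_\rho(x)=\E[y|x]$, and we write $\eps=y-f_\rho(x)$ for the noise. The loss is $W(\xi^2/\sigma^2)$, where $\xi$ is the residual, $\sigma>0$ is the robustness scaling parameter, and the windowing function $W$ satisfies, for some $p>0$,
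\begin{equation}\label{window}
W_+'(0)>0,\qquad |W'(a)|\le C_W,\qquad |W'(a)-W_+'(0)|\le c_pa^p\quad(a>0).
\end{equation}
Examples are the Cauchy loss $W(a)=\log(1+a/2)$ and the Welsch loss $W(a)=1-e^{-a/2}$, with $p=1$, and the Fair loss $W(a)=\sqrt a-\log(1+\sqrt a)$, with $p=\frac12$. Residuals much smaller than $\sigma$ are treated as in least squares, so robustness calls for a small $\sigma$.

An i.i.d.\ sample $D$ from $\rho$ is split into parts $D_1,\dots,D_m$ of size $n$, one for each agent. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $(\HK,\|\cdot\|_K)$, let $K_x=K(x,\cdot)$, and let $\M$ be the communication matrix. The algorithm of Yu, Shi and Zhou \cite{ysz} with stepsize $\alpha$ starts from $f_{0,D_v}=0$ and iterates
\begin{equation}\label{alg}
f_{j+1,D_u}=\sum_v[\M]_{uv}\Big(f_{j,D_v}-\frac{\eta}{n}\sum_{(x,y)\in D_v}\psi_\sigma\big(f_{j,D_v}(x)-y\big)K_x\Big),
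\end{equation}
where $\eta=\alpha W_+'(0)$ and $\psi_\sigma(\xi)=\xi W'(\xi^2/\sigma^2)/W_+'(0)$.

To describe earlier work, let $r$ and $s$ be the regularity and capacity indices in \eqref{cap} below, let $1-\gamma$ be the spectral gap of $\M$, and put
\[
N=|D|=mn,\qquad T=N^{\frac1{2r+s}}.
\]
The minimax rates are $T^{-r}$ in mean square distance and $T^{-(r-1/2)}$ in RKHS norm \cite{cdv,bm}. By \cite[Theorem 2]{ysz}, the algorithm \eqref{alg} attains the first rate up to logarithms if $r>\frac12$, $r+s>1$, $T\ge2\bar t$ and
\begin{equation}\label{old}
n\ge\bar t\,T^{2r+s/2}\vee\bar t^{3/2}T^r\vee\bar t^5T^{2-s},\qquad \sigma^{2p}\ge T^{p+r+1}\vee n^{-1/2}T^{p+r+2},
\end{equation}
where $\bar t\cong(\log N)/(1-\gamma)$. For the square loss, other conditions are known, again with logarithmic losses. With a constant stepsize, Richards and Rebeschini \cite{rr} require $2r+s>2$ and
\[
n\gtrsim(1-\gamma)^{-s}T^{2r}\vee T^{r+1+s/2}.
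\]
Richards, Rebeschini and Rosasco \cite{rrr}, who use random features, require $\frac12\le r\le1$, $r+s>1$ and at least
\[
n\gtrsim(1-\gamma)^{-s}T^{2r}\vee(1-\gamma)^{-(1+s)/2}T^{r+1}.
\]
These are all sufficient conditions, and they see the network only through its size and spectral gap. Robust kernel gradient descent on a single machine was analyzed in \cite{ghs,hu}. The recent divide-and-conquer analysis of Meng, Mao and Guo \cite{mmg} still requires $\sigma^{2p}\ge T^{p+r+1}$.

In this paper we replace \eqref{old} by
\[
n\gtrsim\Gamma T^{2r}\vee T^{1+\nu},\qquad\sigma^{2p}\gtrsim T^r\log N,
\]
where $\nu>0$ is arbitrary. The result holds for all $r>\frac12$ and $0<s\le1$, and the rates contain no factor $\log N$. The network quantity $\Gamma$ is at most of order $(1-\gamma)^{-s}$ and is often far smaller. We show that the orders $\Gamma T^{2r}$ and $T^r$ cannot be lowered. We also treat heavy-tailed noise and arbitrarily small local samples.

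Several ingredients come from earlier work. The comparison with a data-free iteration is from \cite{yrc}, and the separation of a first-order network error from a residual is from \cite{rr,rrr,ysz}. Norms weighted by the regularized integral operator are standard \cite{cdv,lz}. Vogels, Hendrikx and Jaggi \cite{vhj} proposed measuring a network by the variance reduction it produces, in place of its spectral gap. An induction that keeps the gradient path in a ball was used in \cite{smr}. Our proof adds two steps. We bound the first-order term as a single sum of independent vectors over the whole network, which gives the true order of its variance. We then control the residual by a contraction argument in norms that change with time, and this avoids expanding products of empirical operators.

\medskip
\noindent\textbf{Notation.} We write $a\lesssim b$ if $a\le Cb$, and $a\cong b$ if $a\lesssim b\lesssim a$. Positive constants $c,C$ may depend on $K,\rho,W$, on the fixed exponents, and on constants implicit in the hypotheses. They never depend on $m,n,\M,\alpha,\sigma$, the time $t$ or the confidence parameter $\delta$. No logarithms are hidden. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_{\mathcal X}}$, where $\rho_{\mathcal X}$ is the marginal of $\rho$.

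\section{Main results and discussions}

\subsubsection*{Network topology and collision probabilities}

The matrix $\M$ is nonnegative and doubly stochastic. It need not be symmetric. Fix the number of iterations $t\ge1$ and put
\[
\la_k=\frac1{1+\eta k},\qquad\la=\la_t,\qquad d_k(u)=\Big(\sum_v\big([\M^k]_{uv}-\tfrac1m\big)^2\Big)^{1/2}.
\]
Thus $d_k(u)^2+\frac1m$ is the probability that two independent random walks started at $u$ are at the same node after $k$ steps. Define
\begin{equation}\label{gamma}
\Gamma_1=\max_u\,\eta\sum_{k=1}^t\la_k^{1-s}d_k(u)^2,\qquad
\Gamma_2=\max_u\Big(\eta\sum_{k=1}^t\la_k^{\frac{1-s}2}d_k(u)\Big)^2,\qquad\Gamma=\Gamma_1\wedge\Gamma_2.
\end{equation}
Since $\Gamma_2\ge\eta\Gamma_1$, for $\alpha\cong1$ we simply have
\[
\Gamma\cong\max_u\sum_{k=1}^tk^{s-1}d_k(u)^2.
\]
Let $\gamma$ be the second largest singular value of $\M$. For symmetric $\M$ this is the second largest modulus of an eigenvalue. From $d_k(u)\le\gamma^k$ and $\la_k\le1\wedge(\eta k)^{-1}$ we get
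\begin{equation}\label{gap}
\Gamma_1\lesssim\Big(\frac\eta{1-\gamma}\Big)^s,\qquad\Gamma_2\lesssim\Big(\frac\eta{1-\gamma}\Big)^{1+s}\wedge\Big(\frac\eta{1-\gamma}\Big)^2.
\end{equation}

\subsubsection*{Analysis framework and main results}

Let $\kappa^2=\sup_xK(x,x)$ and $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}$, and suppose $L_K\neq0$. Throughout the paper we assume \eqref{window}, $0<\eta\le\kappa^{-2}$, and the capacity and regularity conditions
\begin{equation}\label{cap}
\cN(a):=\Tr\big[L_K(L_K+aI)^{-1}\big]\le C_0a^{-s}\ \ (a>0),\qquad f_\rho=L_K^rg_\rho,
\end{equation}
where $0<s\le1$, $r>\frac12$ and $g_\rho\in L^2_{\rho_{\mathcal X}}$. Most results also use the moment condition of \cite{ysz},
\begin{equation}\label{moment}
\E[|y|^k\,|\,x]\le B_\rho k!M_\rho^k\qquad(k\ge1,\ x\in\mathcal X).
\end{equation}
For $0<\delta<1$ put
\[
\ell=\log\frac{8Nt}\delta,\qquad\Delta=\Big(\frac{\la^{-s}}N+\frac\Gamma n\Big)^{1/2},\qquad\Delta_K=\Big(\frac{\la^{-1-s}}N+\frac{\Gamma_2}n\Big)^{1/2}.
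\]
We begin with a bound for general $t$, $\alpha$ and $\sigma$.

\begin{thm}\label{thm1}
Assume \eqref{moment}. There is $c>0$ such that, if
\begin{equation}\label{small}
\ell^5\le cn\la,\qquad\ell^{4p+3}\le n,\qquad\ell(\Delta+\sigma^{-2p})\le c\sqrt\la,
\end{equation}
then for each agent $u$, with probability at least $1-\delta$,
\begin{align}
\|f_{t,D_u}-f_\rho\|_\rho+\sqrt\la\,\|f_{t,D_u}-f_\rho\|_K&\lesssim\la^r+\Delta\log\frac2\delta+\ell\sigma^{-2p},\label{gen1}\\
\|f_{t,D_u}-f_\rho\|_K&\lesssim\la^{r-\frac12}+\Delta_K\log\frac2\delta+\frac{\ell^{5/2}\Delta}{\la\sqrt n}+\frac{\ell\sigma^{-2p}}{\sqrt\la}.\label{gen2}
\end{align}
\end{thm}

Compare \eqref{gen1} with \cite[Theorem 1]{ysz} for $\alpha\cong1$. The network term $(1-\gamma)^{-1}\sqrt{m/n}$ becomes $\sqrt{\Gamma/n}$, and the other network terms are absent. The factor $t^{p+1}+n^{-1/2}t^{p+2}$ in front of $\sigma^{-2p}$ becomes a logarithm.

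In the remaining theorems we fix $\nu>0$ and assume
\begin{equation}\label{tuning}
\eta t\cong T,\qquad\log t\lesssim\log N,\qquad N\ge N_0,\qquad\exp(-N^{c_*})\le\delta<1,
\end{equation}
where $N_0$ is a large enough constant and $c_*>0$ is a small enough constant. The choice $\alpha\cong1$, $t\cong T$ of \cite{ysz} is included.

\begin{thm}\label{thm2}
Assume \eqref{moment}, \eqref{tuning} and
\begin{equation}\label{sigma}
\sigma^{2p}\gtrsim T^r\log N.
\end{equation}
\textup{(i)} If
\begin{equation}\label{ncond}
n\gtrsim\Gamma T^{2r}\vee T^{1+\nu},
\end{equation}
then for each agent $u$, with probability at least $1-\delta$,
\begin{equation}\label{opt}
\|f_{t,D_u}-f_\rho\|_\rho\lesssim N^{-\frac r{2r+s}}\log\frac2\delta,\qquad\|f_{t,D_u}-f_\rho\|_K\lesssim N^{-\frac{r-1/2}{2r+s}}\log\frac2\delta.
\end{equation}
\textup{(ii)} If $n\gtrsim\Gamma_2T^{2r-1}\vee\sqrt\Gamma\,T^{r+1/2}\vee(1\vee\Gamma)T^{1+\nu}$, then the RKHS bound in \eqref{opt} holds with $\ell^{5/2}$ in place of $\log\frac2\delta$.
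\end{thm}

The excess generalization error equals $\|f_{t,D_u}-f_\rho\|_\rho^2$, so (i) also gives its optimal rate. By \eqref{gap}, the conditions \eqref{old} imply \eqref{sigma} and \eqref{ncond} with $\nu=2r-1$, with a power of $T$ to spare in each. The RKHS result \cite[Theorem 5]{ysz} assumes, among other things, that $n\ge\bar t\,T^{2r+(s-1)/2}\vee\bar t\,T^{r+1/2}$ and $\bar t\le T$. This implies the condition in (ii) with $\nu=r-\frac12$.

For $W(a)=a$, \eqref{gap} shows that the stepsizes of \cite[Theorem 1]{rr} satisfy $\Gamma T^{2r}\lesssim n$. Thus for $r>\frac12$ the additional requirements $n\gtrsim T^{r+1+s/2}$ of \cite{rr} and $n\gtrsim(1-\gamma)^{-(1+s)/2}T^{r+1}$ of \cite{rrr} are replaced by $n\gtrsim T^{1+\nu}$.

Suppose now that $\alpha\cong1$ and that each row of $\M$ has at most $b$ nonzero entries, with $b$ fixed. Then $d_1(u)^2\ge\frac1b-\frac1m$, so either $\Gamma\gtrsim1$ or $n\cong N$. Taking $\nu=2r-1$, condition \eqref{ncond} reduces to $n\gtrsim\Gamma T^{2r}$, that is,
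\[
m\Gamma\lesssim T^s.
\]
On an expander this reads $m\lesssim T^s$. For the lazy simple random walk on the $d$-dimensional discrete torus, the standard return probability estimate is $d_k(u)^2+\frac1m\cong k^{-d/2}+\frac1m$. The condition becomes $m\sum_{k\le t}k^{s-1-d/2}\lesssim T^s$, or
\[
m\lesssim T^s\ \ (2s<d),\qquad m\lesssim T^s/\log T\ \ (2s=d),\qquad m\lesssim T^{1/2}\ \ (d=1<2s).
\]
So a two-dimensional torus with $s<1$, and even a cycle with $s<\frac12$, supports as many agents as an expander, although its spectral gap tends to zero. The table lists the largest admissible $m$ for $r=\frac34$ and $s=\frac12$. Logarithms are ignored in the first two rows, and \cite{rr} does not cover this case.
\begin{center}
\begin{tabular}{lccc}
\toprule
&expander&two-dimensional torus&cycle\\
\midrule
Robust loss \cite{ysz}&$N^{1/8}$&$N^{1/24}$&$N^{1/44}$\\
Square loss \cite{rrr}&$N^{1/8}$&$N^{1/14}$&$N^{1/20}$\\
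Theorem \ref{thm2}&$N^{1/4}$&$N^{1/4}$&$N^{1/4}/\log N$\\
\bottomrule
\end{tabular}
\end{center}

The next theorem shows that the last row is sharp.

\begin{thm}\label{thm3}
Assume \eqref{moment} and \eqref{sigma}, and let $\alpha\cong1$, $t\cong T$ and $N\ge N_0$. Suppose that $\M$ is symmetric, that $\inf_x\E[\eps^2|x]>0$, and that the positive eigenvalues of $L_K$ satisfy $\mu_i\cong i^{-1/s}$ for all $i\ge1$, with $s<1$. If $n\gtrsim(1\vee\Gamma)T^{1+\nu}$, then there is an agent $u$ such that, with probability at least a positive constant,
\[
\|f_{t,D_u}-f_\rho\|_\rho\ge c\sqrt{\Gamma/n}-CT^{-r}.
\]
\end{thm}

Hence, in the range $n\gtrsim(1\vee\Gamma)T^{1+\nu}$, each agent attains the rate $T^{-r}$ if and only if $n\gtrsim\Gamma T^{2r}$. For $\Gamma\gtrsim1$ and $\nu<2r-1$, this range extends below the threshold by a power of $N$.

We turn to $\sigma$. The three losses named in the introduction have a bounded $\psi_1$ and satisfy
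\begin{equation}\label{smooth}
\psi_1\text{ is Lipschitz},\qquad|\psi_1'(\xi)-1|\lesssim1\wedge|\xi|^{2p}\ \text{ for almost every }\xi.
\end{equation}
For such losses \eqref{moment} can be replaced by
\begin{equation}\label{heavy}
\sup_x\E[|\eps|^q\,|\,x]<\infty\text{ for some }q\ge2,\qquad\psi_1\text{ is bounded},\qquad\sigma^2\lesssim nT^{s-1}.
\end{equation}

\begin{thm}\label{thm4}
Assume \eqref{tuning}, \eqref{ncond} and \eqref{smooth}. Assume either \eqref{heavy} or \eqref{moment}, and in the latter case put $q=\infty$. For each agent $u$, each of the following conclusions holds with probability at least $1-\delta$.

\textup{(i)} If $\sigma^{2p\wedge(q-1)}\gtrsim T^r$, then \eqref{opt} holds.

\textup{(ii)} If the law of $\eps$ given $x$ is symmetric and $\sigma^{2p\wedge q}\gtrsim\ell^2\,T^{(r-1)\vee0}$, then \eqref{opt} holds.

\textup{(iii)} Suppose that \eqref{moment} holds, that $\eps$ is independent of $x$ with $\E[\eps|\eps|^{2p}]\ne0$, and that $L_K1\ne0$. Suppose also that $\psi_1(\xi)=\xi-a\xi|\xi|^{2p}+o(|\xi|^{2p+1})$ as $\xi\to0$, with $a\ne0$. If $\sigma^{2p}\gtrsim T^{1/2+\nu}$, then
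\[
\|f_{t,D_u}-f_\rho\|_\rho\ge c\sigma^{-2p}-CT^{-r}\log\frac2\delta.
\]
\end{thm}

The expansion in (iii) holds with $a=\frac12$ for the Cauchy and Welsch losses and with $a=1$ for the Fair loss. Parts (i) and (iii) therefore identify $\sigma^{2p}\cong T^r$ as the threshold for skewed noise. The obstruction is a bias of the kind familiar from adaptive Huber regression \cite{szf}. For symmetric noise of finite variance, $r\le1$ and fixed $\delta$, part (ii) allows $\sigma\cong\log N$ for the Cauchy and Welsch losses. Global minimizers of these nonconvex losses under heavy-tailed noise were studied in \cite{fy,wbk}. Part (ii) concerns the computed iterates, and it includes the case $m=1$.

Our last result removes every condition on $n$, at the price of more iterations. Put
\[
\tau=\max_u\sum_{k=1}^t\sum_v\big|[\M^k]_{uv}-\tfrac1m\big|\le\sum_{k\ge1}\big(2\wedge\sqrt m\,\gamma^k\big)\lesssim\frac{\log2m}{1-\gamma}.
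\]

\begin{thm}\label{thm5}
Assume \eqref{moment}, \eqref{tuning}, \eqref{sigma} and $\eta\tau\lesssim T^{-r}(\log N)^{-2}$. Then for every $n\ge1$, with probability at least $1-\delta$, the bounds \eqref{opt} hold for all agents at once, with $\log^2\frac2\delta$ in place of $\log\frac2\delta$.
\end{thm}

The lower bounds above concern the algorithm \eqref{alg} and are proved only in the stated ranges of $n$ and $\sigma$. We do not claim that Theorem \ref{thm2}(ii), Theorem \ref{thm4}(ii) or Theorem \ref{thm5} is sharp. Unlike \cite{ysz}, we exclude the extreme confidence levels $\delta<\exp(-N^{c_*})$.

\section{Key decomposition and basic lemmas}

Let $L$ be the restriction of $L_K$ to $\HK$, and let $P=I-\eta L$, so that $0\preceq P\preceq I$. For $f\in\HK$ and $j\ge0$ define
\[
\|f\|_{(j)}^2=\|(L+\la_j)^{1/2}f\|_K^2=\|f\|_\rho^2+\la_j\|f\|_K^2,\qquad
\|f\|_{(j)*}=\|(L+\la_j)^{-1/2}f\|_K=\sup_{\|g\|_{(j)}\le1}\langle f,g\rangle_K.
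\]
The norm $\|f\|_{(j)}$ is nonincreasing in $j$. The data-free iterates are $\wt f_j=(I-P^j)f_\rho$, and we write $b_j=\wt f_j-f_\rho=-P^jf_\rho$. Put $B=\kappa(\|f_\rho\|_K+2)$. Since $\|f\|_\infty\le\kappa\|f\|_K$,
\begin{equation}\label{ball}
\|f-\wt f_j\|_K\le2\quad\Longrightarrow\quad\|f-f_\rho\|_\infty\le B.
\end{equation}

All five theorems will follow from an analysis of the perturbed scheme $F_{0,v}=0$,
\begin{equation}\label{pert}
F_{j+1,u}=\sum_v[\M]_{uv}\Big(F_{j,v}-\frac\eta n\sum_{z=(x,y)\in D_v}\big[\chi(F_{j,v}(x)-y)+e_j(z)\big]K_x\Big).
\end{equation}
The numbers $e_j(z)$ may depend on all the data. The function $\chi$ is deterministic, odd and Lipschitz, and it satisfies two conditions.
\begin{itemize}
\item[(A1)] There are a function $0\le\Omega\lesssim1$ and a number $\omega\ge0$ such that $\E[\Omega(\eps)|x]\le\omega$ and
\[
|\chi(a-\eps)-\chi(a'-\eps)-(a-a')|\le\Omega(\eps)|a-a'|\qquad(|a|,|a'|\le B).
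\]
\item[(A2)] The envelope $\Phi(\eps)=\sup_{|a|\le B}|\chi(a-\eps)|$ satisfies $\E[\Phi(\eps)^k|x]\le Ck!H^{k-2}$ for all $k\ge2$, where $H^2\lesssim n\la^{1-s}$.
\end{itemize}
Let $\Theta_{j,v}=F_{j,v}-\wt f_j$, and define
\begin{align*}
h(x)&=\E[\chi(\eps)|x],\qquad\varrho_j(x)=b_j(x)-h(x)-\E[\chi(b_j(x)-\eps)|x],\\
\zeta_{j,v}&=\E\big[\chi(b_j(x)-\eps)K_x\big]-\frac1n\sum_{z\in D_v}\chi(b_j(x)-\eps)K_x,\\
R_{j,v}&=L\Theta_{j,v}-\frac1n\sum_{z\in D_v}\big[\chi(b_j(x)+\Theta_{j,v}(x)-\eps)-\chi(b_j(x)-\eps)+e_j(z)\big]K_x.
\end{align*}

\begin{pro}\label{dec}
For all $j$ and $u$ we have $\Theta_{j,u}=\cT_{1,j,u}+\cT_{2,j}+\cT_{3,j,u}$, where
\begin{align*}
\cT_{1,j,u}&=\eta\sum_{k=1}^j\sum_v[\M^k]_{uv}P^{k-1}\zeta_{j-k,v},\\
\cT_{2,j}&=\eta\sum_{k=1}^jP^{k-1}L_K(h+\varrho_{j-k}),\\
\cT_{3,j,u}&=\eta\sum_{k=1}^j\sum_v[\M^k]_{uv}P^{k-1}R_{j-k,v}.
\end{align*}
\end{pro}

\begin{proof}
We have $F_{j,v}(x)-y=b_j(x)+\Theta_{j,v}(x)-\eps$. Hence the average over $D_v$ in \eqref{pert} equals
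\[
L_K(b_j-h-\varrho_j)-\zeta_{j,v}+L\Theta_{j,v}-R_{j,v}.
\]
Subtracting $\wt f_{j+1}=\wt f_j-\eta Lb_j$ from \eqref{pert} gives
\[
\Theta_{j+1,u}=\sum_v[\M]_{uv}\big(P\Theta_{j,v}+\eta\zeta_{j,v}+\eta L_K(h+\varrho_j)+\eta R_{j,v}\big).
\]
Now iterate, using $\Theta_{0,v}=0$.
\end{proof}

We quote two concentration inequalities. The first follows from \cite[Theorem 3.3]{pin}. The second is the operator Bernstein inequality with intrinsic dimension; see \cite[Section 3]{min} and \cite[Theorem 7.7.1]{tro}.

\begin{lem}\label{pinelis}
Let $X_i$ be finitely many independent centered random vectors in a separable Hilbert space, with $\sum_i\E\|X_i\|^k\le\frac12k!\,S\,U^{k-2}$ for all $k\ge2$. Then $\|\sum_iX_i\|\le2(\sqrt S+U)\log\frac2\delta$ with probability at least $1-\delta$.
\end{lem}

\begin{lem}\label{minsker}
Let $X_i$ be finitely many independent centered self-adjoint Hilbert--Schmidt operators, with $\|X_i\|\le U$ and $\sum_i\E X_i^2\preceq V$ for a trace class operator $V\ne0$. Put $a=\log\frac{8\Tr V}{\|V\|\delta}$. Then $\|\sum_iX_i\|\le C(\sqrt{\|V\|a}+Ua)$ with probability at least $1-\delta$, where $C$ is absolute.
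\end{lem}

\begin{lem}\label{spec}
For $j\ge0$ we have $\|b_j\|_{(j)}\lesssim\la_j^r$. For $1\le k\le j\le t$, $0\le\mu\le\kappa^2$ and $0\le\vartheta\le1$,
\begin{gather}
\|(L+\la_j)P^{k-1}\|\lesssim\la_k,\qquad\Tr(LP^{k-1})\lesssim\la_k^{1-s},\label{s1}\\
(\mu+\la_j)\,\eta\sum_{i=1}^j(1-\eta\mu)^{i-1}\le2,\label{s2}\\
\eta\sum_{i=1}^j\la_i\la_{j-i}^\vartheta\lesssim\ell\la_j^\vartheta.\label{s3}
\end{gather}
In particular $\|P^{k-1}f\|_{(j)}\lesssim\la_k\|f\|_{(j)*}$.
\end{lem}

\begin{proof}
For fixed $a\ge0$ we have $(\mu/\la_k)^a(1-\eta\mu)^k\le(\kappa^2+\eta k\mu)^ae^{-\eta k\mu}\lesssim1$. Hence $\|L^aP^k\|\lesssim\la_k^a$ for $k\ge0$. Since $f_\rho=L^{r-1/2}(L_K^{1/2}g_\rho)$ and $L_K^{1/2}g_\rho\in\HK$, this bounds $b_j$. It also gives the first part of \eqref{s1}, because $\la_{k-1}\lesssim\la_k$ and $\la_j\le\la_k$. The second part follows from $\Tr(LP^{k-1})\le\|(L+\la_k)P^{k-1}\|\cN(\la_k)$. The left side of \eqref{s2} is at most $1+\la_j\eta j\le2$.

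For \eqref{s3}, we use $\la_j^{-\vartheta}\le\la_i^{-\vartheta}+\la_{j-i}^{-\vartheta}$ to get
\[
\la_j^{-\vartheta}\la_i\la_{j-i}^\vartheta\le\la_i^{1-\vartheta}\la_{j-i}^\vartheta+\la_i\le2\la_i+\la_{j-i}.
\]
Finally, $\eta\sum_{i=0}^t\la_i\le\eta+\log(1+\eta t)\lesssim\ell$.
\end{proof}

\begin{lem}\label{cov}
Let $w$ be a fixed function with $0\le w(z)\lesssim1$, and let $n\la\ge\ell$. With probability at least $1-\delta/8$, for all $v$ and all $f,g\in\HK$,
\[
\Big|\frac1n\sum_{z\in D_v}w(z)f(x)g(x)-\int wfg\,d\rho\Big|\lesssim\sqrt{\frac\ell{n\la}}\;\|f\|_{(t)}\|g\|_{(t)}.
\]
\end{lem}

\begin{proof}
Let $k_x=(L+\la)^{-1/2}K_x$. Then $\|k_x\|_K^2\le\kappa^2/\la$ and $\E[k_x\otimes k_x]=L(L+\la)^{-1}$. Apply Lemma \ref{minsker} to the centered versions of $\frac1nw(z)k_x\otimes k_x$, $z\in D_v$, with $U=C/(n\la)$ and $V=UL(L+\la)^{-1}$. Here $\|V\|\le U$ and $\Tr V/\|V\|\lesssim\cN(\la)\lesssim t$. Use the failure probability $\delta/(8m)$ and a union bound over $v$.
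\end{proof}

\begin{lem}\label{noise}
Assume \eqref{moment} and $n\ge\ell^{4p+3}$. With probability at least $1-\delta/4$,
\[
\max_{z\in D}|\eps|\lesssim\ell,\qquad\max_v\frac1n\sum_{z\in D_v}(B+|\eps|)^{4p+2}\lesssim1.
\]
\end{lem}

\begin{proof}
Since $f_\rho$ is bounded, \eqref{moment} gives $\E e^{c|\eps|}\lesssim1$. Hence $\max|\eps|\le C\ell$ with probability at least $1-\delta/8$. The variable $(B+|\eps|)^{4p+2}\mathbf 1_{\{|\eps|\le C\ell\}}$ is $O(\ell^{4p+2})$, and its first two moments are $O(1)$. By Lemma \ref{pinelis} and a union bound, with probability at least $1-\delta/8$ its average over every $D_v$ is $O(1+\ell/\sqrt n+\ell^{4p+3}/n)=O(1)$.
\end{proof}

\section{Estimates on $\cT_{1,j,u}$}

This term is a sum of independent vectors. Its coefficients $[\M^k]_{uv}(1-\eta\mu)^{k-1}$ are nonnegative, so the time-dependent scores can be replaced by their envelope.

\begin{pro}\label{T1}
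Assume \textup{(A2)}, and fix $u$ and $j\le t$. Each of the bounds
\[
\|\cT_{1,j,u}\|_{(j)}\lesssim\Delta\log\frac2\delta,\qquad\|\cT_{1,j,u}\|_K\lesssim\Delta_K\log\frac2\delta
\]
holds with probability at least $1-\delta$, for every $0<\delta<1$.
\end{pro}

\begin{proof}
We have $\cT_{1,j,u}=\sum_v\sum_{z\in D_v}(\E U_v-U_v(z))$, where
\[
U_v(z)=\frac\eta n\sum_{k=1}^j[\M^k]_{uv}\,\chi(b_{j-k}(x)-\eps)\,P^{k-1}K_x.
\]
Let $\{\varphi_i\}$ be an orthonormal basis of $\HK$ with $L\varphi_i=\mu_i\varphi_i$. Then $\E\varphi_i(x)^2=\mu_i$ and $\sum_i\varphi_i(x)^2\le\kappa^2$. Put
\begin{equation}\label{gv}
g_v(\mu)=\eta\sum_{k=1}^j[\M^k]_{uv}(1-\eta\mu)^{k-1}.
\end{equation}
By nonnegativity and \eqref{ball}, $|\langle U_v(z),\varphi_i\rangle_K|\le\frac1n\Phi(\eps)g_v(\mu_i)|\varphi_i(x)|$.

Both norms have the form $\|f\|_\pi^2=\sum_i\pi(\mu_i)\langle f,\varphi_i\rangle_K^2$, with $\pi(\mu)=\mu+\la_j$ or $\pi=1$. Let $\Delta_\pi$ be $\Delta$ or $\Delta_K$ accordingly. We obtain $\|U_v(z)\|_\pi\le\Phi(\eps)A_v(x)$, where $A_v(x)^2=n^{-2}\sum_i\pi(\mu_i)g_v(\mu_i)^2\varphi_i(x)^2$. With $G(\mu)=\sum_vg_v(\mu)^2$,
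\[
S:=n\sum_v\E A_v^2=\frac1n\sum_i\mu_i\pi(\mu_i)G(\mu_i),\qquad
J:=\sup_{v,x}A_v(x)^2\le\frac{\kappa^2}{n^2}\sup_{0\le\mu\le\kappa^2}\pi(\mu)G(\mu).
\]
We claim that
\begin{equation}\label{SJ}
S\lesssim\Delta_\pi^2,\qquad J\lesssim\frac{\Delta_\pi^2}{n\la^{1-s}}.
\end{equation}
The vector $([\M^k]_{uv}-\frac1m)_v$ is orthogonal to the constants and has length $d_k(u)$. So \eqref{s2} and the triangle inequality give
\[
G(\mu)\le\frac4{m(\mu+\la_j)^2}+Q(\mu)^2,\qquad Q(\mu)=\eta\sum_{k=1}^j(1-\eta\mu)^{k-1}d_k(u).
\]
For $\pi=\mu+\la_j$, the first summand contributes at most $4\cN(\la)/N$ to $S$ and at most $4\kappa^2/(nN\la)$ to $J$. For $\pi=1$ these bounds are multiplied by $1/\la$. Both agree with \eqref{SJ}.

We estimate $Q$ in two ways. By Cauchy--Schwarz and \eqref{s2},
\[
(\mu+\la_j)Q(\mu)^2\le2\eta\sum_{k=1}^j(1-\eta\mu)^{k-1}d_k(u)^2.
\]
With \eqref{s1} and $\la_k\ge\la$, this yields
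\[
\sum_i\mu_i(\mu_i+\la_j)Q(\mu_i)^2\lesssim\Gamma_1,\qquad\sup_\mu(\mu+\la_j)Q(\mu)^2\le2\la^{s-1}\Gamma_1.
\]
By Minkowski's inequality and \eqref{s1},
\[
\sum_i\mu_iQ(\mu_i)^2\le\Big(\eta\sum_{k=1}^jd_k(u)\sqrt{\Tr(LP^{2k-2})}\Big)^2\lesssim\Gamma_2,\qquad\sup_\mu Q(\mu)^2\le\la^{s-1}\Gamma_2.
\]
Since $\mu+\la_j\lesssim1$, the last two bounds serve for both choices of $\pi$. This proves \eqref{SJ}.

By (A2), for all $k\ge2$,
\[
n\sum_v\E\|U_v-\E U_v\|_\pi^k\le2^kn\sum_v\E\|U_v\|_\pi^k\le4Ck!\,S\,(2H\sqrt J)^{k-2}.
\]
Moreover $H\sqrt J\lesssim\Delta_\pi$ by \eqref{SJ} and (A2). Lemma \ref{pinelis} finishes the proof.
\end{proof}

The variance bound is attained.

\begin{pro}\label{T1low}
Under the hypotheses of Theorem \ref{thm3}, let $\chi(\xi)=\xi$ and let $u$ attain the maximum that defines $\Gamma_1$. Then $\E\|\cT_{1,t,u}\|_\rho^2\gtrsim\Delta^2$.
\end{pro}

\begin{proof}
Take $j=t$ in \eqref{gv}. Then $\cT_{1,t,u}$ is a function of the inputs plus $\frac1n\sum_v\sum_{z\in D_v}\eps\,g_v(L)K_x$. Given the inputs, the noises are independent and centered, with variances bounded below. As $\M$ is symmetric,
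\[
\E\|\cT_{1,t,u}\|_\rho^2\gtrsim\frac1n\sum_v\Tr\big(L^2g_v(L)^2\big)=\frac{\eta^2}n\sum_{k,k'=1}^t[\M^{k+k'}]_{uu}\Tr(L^2P^{k+k'-2}).
\]
All terms are nonnegative. For $1\le a\le\lceil t/2\rceil$ there are $2a-1$ pairs with $k+k'=2a$, and $[\M^{2a}]_{uu}=\frac1m+d_a(u)^2$. If $i\ge Ca^s$ with $C$ large, then $\eta\mu_i\le\frac1{2a}$, and so $(1-\eta\mu_i)^{2a-2}\ge e^{-1}$. Hence
\[
\Tr(L^2P^{2a-2})\gtrsim\sum_{i\ge Ca^s}i^{-2/s}\gtrsim a^{s-2},\qquad
\E\|\cT_{1,t,u}\|_\rho^2\gtrsim\frac1n\sum_{a=1}^{\lceil t/2\rceil}a^{s-1}\Big(\frac1m+d_a(u)^2\Big).
\]
Since $\M$ is a Euclidean contraction, the summands are nonincreasing in $a$. The last sum is therefore at least half of the sum up to $t$. This gives the lower bound $c(t^s/N+\Gamma_1/n)\gtrsim\Delta^2$.
\end{proof}

\section{Estimates on $\cT_{2,j}$}

This term is deterministic and carries the bias of the loss. From now on let
\[
\vartheta=r\wedge1,\qquad h_j=\eta\sum_{k=1}^jP^{k-1}L_Kh.
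\]

\begin{pro}\label{T2}
Assume \textup{(A1)}. For $j\le t$ we have $\|h_j\|_{(j)}\le2\|h\|_\rho$ and $\|\cT_{2,j}-h_j\|_{(j)}\lesssim\omega\ell\la_j^\vartheta$.
\end{pro}

\begin{proof}
For $f\in L^2_{\rho_{\mathcal X}}$ and $g\in\HK$ we have $\langle L_Kf,g\rangle_K=\int fg\,d\rho_{\mathcal X}$. Hence $\|L_Kf\|_{(j)*}\le\|f\|_\rho$, and the first bound follows from \eqref{s2}. Since $\chi$ is odd, (A1) with $a=b_i(x)$ and $a'=0$ gives $|\varrho_i(x)|\le\omega|b_i(x)|$. Thus $\|\varrho_i\|_\rho\lesssim\omega\la_i^\vartheta$. By Lemma \ref{spec},
\[
\|\cT_{2,j}-h_j\|_{(j)}\lesssim\omega\eta\sum_{k=1}^j\la_k\la_{j-k}^\vartheta\lesssim\omega\ell\la_j^\vartheta.\qedhere
\]
\end{proof}

\section{Estimates on $\cT_{3,j,u}$}

We show by induction that the iterates stay within RKHS distance one of $\wt f_j$, and that $\cT_{3,j,u}$ feeds back only a small fraction of the earlier errors. The perturbations need to be controlled only while the iterates stay in this ball. For a given sample, call them \emph{$\beta$-admissible} if, for every $j<t$,
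\begin{equation}\label{adm}
\max_{i\le j}\max_v\|\Theta_{i,v}\|_K\le1\quad\Longrightarrow\quad\max_v\frac1n\sum_{z\in D_v}e_j(z)^2\le\beta^2.
\end{equation}

\begin{pro}\label{T3}
Assume \textup{(A1)} and \textup{(A2)}. Fix $\beta\ge0$ and put
\[
\theta=\omega+\sqrt{\ell/(n\la)},\qquad A=\ell\Delta+\|h\|_\rho+\ell\beta.
\]
There is $c_0>0$ with the following property. If $\theta\ell\le c_0$ and $A\le c_0\sqrt\la$, then there is an event of probability at least $1-\delta/2$ on which $\beta$-admissibility implies $\max_{j\le t}\max_v\|\Theta_{j,v}\|_K\le1$ and, for all $u$,
\begin{equation}\label{expansion}
\big\|F_{t,u}-f_\rho-b_t-\cT_{1,t,u}-h_t\big\|_{(t)}\lesssim\theta\ell\big(\ell\Delta+\|h\|_\rho\big)+\omega\ell\la^\vartheta+\ell\beta.
\end{equation}
\end{pro}

\begin{proof}
Take $c_0\le1$, so that $\theta\le1$ and $n\la\ge\ell$. Consider the event on which Lemma \ref{cov} holds for $w=1$ and for $w=\Omega(\eps)$, and on which $\|\cT_{1,j,v}\|_{(j)}\lesssim\ell\Delta$ for all $j\le t$ and all $v$. By Proposition \ref{T1} with failure probability $\delta/(4mt)$, this event has probability at least $1-\delta/2$. Put $a_j=A+\omega\ell\la_j^\vartheta$. On the event, Proposition \ref{T2} gives
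\begin{equation}\label{first}
\|\cT_{1,j,v}+\cT_{2,j}\|_{(j)}\le C_1a_j\qquad(j\le t).
\end{equation}

\emph{Step 1: the residual.} Let $i<t$, and suppose that $\|\Theta_{i',v}\|_K\le1$ for all $i'\le i$ and all $v$. Fix $v$, write $\Theta=\Theta_{i,v}$, and let $g\in\HK$. By \eqref{ball} and (A1),
\[
|\langle R_{i,v},g\rangle_K|\le\Big|\int\Theta g\,d\rho_{\mathcal X}-\frac1n\sum_{D_v}\Theta(x)g(x)\Big|+\frac1n\sum_{D_v}\Omega(\eps)|\Theta(x)g(x)|+\frac1n\sum_{D_v}|e_i(z)g(x)|.
\]
Lemma \ref{cov} bounds the first term by $C\theta\|\Theta\|_{(t)}\|g\|_{(t)}$. It also gives, for every $f\in\HK$,
\[
\frac1n\sum_{D_v}\Omega(\eps)f(x)^2\lesssim\theta\|f\|_{(t)}^2,\qquad\frac1n\sum_{D_v}f(x)^2\lesssim\|f\|_{(t)}^2.
\]
By Cauchy--Schwarz and \eqref{adm}, the other two terms are at most $C\theta\|\Theta\|_{(t)}\|g\|_{(t)}$ and $C\beta\|g\|_{(t)}$. Since $\|\cdot\|_{(t)}\le\|\cdot\|_{(j)}$ for every $j\le t$, we conclude that
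\begin{equation}\label{Rbound}
\|R_{i,v}\|_{(j)*}\lesssim\theta\|\Theta_{i,v}\|_{(i)}+\beta\qquad(j\le t).
\end{equation}

\emph{Step 2: the induction.} For a constant $C_2$ to be chosen, we claim that
\begin{equation}\label{ind}
\|\Theta_{j,v}\|_{(j)}\le C_2a_j\quad\text{and}\quad\|\Theta_{j,v}\|_K\le1\qquad\text{for all $v$ and all }j\le t.
\end{equation}
This is clear for $j=0$. Suppose it holds at all times before $j$. The rows of $\M^k$ are probability vectors, so \eqref{Rbound} and Lemma \ref{spec} give
\begin{equation}\label{T3b}
\|\cT_{3,j,u}\|_{(j)}\le C\eta\sum_{k=1}^j\la_k\big(\theta C_2a_{j-k}+\beta\big)\le C_3\big(\theta\ell C_2a_j+\ell\beta\big).
\end{equation}
Here we used \eqref{s3} with the exponents $0$ and $\vartheta$. The constant $C_3$ does not depend on $C_2$ or $c_0$. Choose $C_2=2(C_1+C_3)$ and $c_0\le(2C_2)^{-1}$. Then $C_3\theta\ell\le\frac12$. Since $\ell\beta\le a_j$, \eqref{first} and \eqref{T3b} yield
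\[
\|\Theta_{j,u}\|_{(j)}\le\big(C_1+\tfrac12C_2+C_3\big)a_j=C_2a_j.
\]
As $\vartheta>\frac12$ and $\la\le\la_j\le1$, it follows that
\[
\|\Theta_{j,u}\|_K\le C_2a_j\la_j^{-1/2}\le C_2\big(A\la^{-1/2}+\omega\ell\big)\le2C_2c_0\le1.
\]
This proves \eqref{ind}.

The function on the left of \eqref{expansion} equals $\cT_{3,t,u}+(\cT_{2,t}-h_t)$. So \eqref{expansion} follows from \eqref{T3b} with $j=t$, Proposition \ref{T2} and $\theta\ell\le1$.
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write \eqref{alg} in the form \eqref{pert} with $\chi(\xi)=\xi$ and $e_j(z)=\psi_\sigma(\xi)-\xi$, evaluated at $\xi=f_{j,D_v}(x)-y$. Then (A1) holds with $\Omega=0$ and $\omega=0$, and $h=0$. By \eqref{moment} and $n\la\ge1$, (A2) holds with $H\cong1$. By \eqref{window} and \eqref{ball},
\begin{equation}\label{rough}
\|f_{j,D_v}-\wt f_j\|_K\le2\quad\Longrightarrow\quad|\psi_\sigma(\xi)-\xi|\lesssim\sigma^{-2p}(B+|\eps|)^{2p+1}\quad(z\in D_v).
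\end{equation}
On the event of Lemma \ref{noise}, the perturbations are therefore $\beta$-admissible with $\beta=C\sigma^{-2p}$. For small $c$, \eqref{small} implies the hypotheses of Proposition \ref{T3}. Hence, with probability at least $1-3\delta/4$,
\begin{equation}\label{lin}
\|f_{t,D_u}-f_\rho-b_t-\cT_{1,t,u}\|_{(t)}\lesssim\frac{\ell^{5/2}}{\sqrt{n\la}}\,\Delta+\ell\sigma^{-2p}.
\end{equation}
Apply both bounds of Proposition \ref{T1} at time $t$, each with failure probability $\delta/8$. Since $\|b_t\|_{(t)}\lesssim\la^r$ and $\ell^5\lesssim n\la$, the first bound gives \eqref{gen1}. The second bound and $\|\cdot\|_K\le\la^{-1/2}\|\cdot\|_{(t)}$ give \eqref{gen2}.
\end{proof}

In the remaining proofs we use the following consequences of \eqref{tuning}:
\[
\la\cong T^{-1},\qquad\frac{\la^{-s}}N\cong T^{-2r},\qquad\ell\lesssim\log N\,\log\frac2\delta.
\]
Also $\ell\lesssim\log N+N^{c_*}$. Thus any fixed power of $\ell$ is negligible against any fixed positive power of $T$, once $c_*$ is small and $N_0$ is large.

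\begin{proof}[Proof of Theorem \ref{thm2}]
In both parts, $n\la\gtrsim T^\nu$ and $\Delta+\sigma^{-2p}\lesssim T^{-r}+T^{-(1+\nu)/2}$. As $r>\frac12$, \eqref{small} holds. Moreover $\ell\sigma^{-2p}\lesssim T^{-r}\log\frac2\delta$.

In (i) we have $\Delta\lesssim T^{-r}$, so \eqref{gen1} gives \eqref{opt}. In (ii) we have $\Delta_K\lesssim T^{1/2-r}$ and
\[
\frac\Delta{\la\sqrt n}\lesssim\frac{T^{1-r}}{\sqrt n}+\frac{\sqrt\Gamma\,T}n\lesssim T^{1/2-r},
\]
so \eqref{gen2} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $\chi$ and $u$ as in Proposition \ref{T1low}, and let $Y=\|b_t+\cT_{1,t,u}\|_\rho^2$. Since $\cT_{1,t,u}$ is centered, $\E Y\gtrsim\|b_t\|_\rho^2+\Delta^2$. Integrating the tail bound of Proposition \ref{T1} gives $\E Y^2\lesssim(\|b_t\|_\rho^2+\Delta^2)^2$. By the Paley--Zygmund inequality,
\[
\mathbb P\big(Y\ge\tfrac12\E Y\big)\ge\frac{(\E Y)^2}{4\,\E Y^2}\ge2c_1
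\]
for a constant $c_1>0$. Take $\delta=c_1$, so that $\ell\cong\log N$. As in the previous proof, \eqref{small} holds. The right side of \eqref{lin} is at most $C\ell^{5/2}T^{-\nu/2}\Delta+CT^{-r}$. For large $N$ we conclude that, with probability at least $c_1$,
\[
\|f_{t,D_u}-f_\rho\|_\rho\ge c\Delta-CT^{-r}\ge c\sqrt{\Gamma/n}-CT^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Now take $\chi=\psi_\sigma$, $e_j=0$ and $\beta=0$. In all three parts $\sigma\to\infty$ as $N\to\infty$, so we may assume $\sigma\ge1$. Since $\psi_\sigma(\xi)=\sigma\psi_1(\xi/\sigma)$, \eqref{smooth} gives (A1) with
\[
\Omega(\eps)=C\Big(1\wedge\frac{(B+|\eps|)^{2p}}{\sigma^{2p}}\Big),\qquad\omega\lesssim\sigma^{-(2p\wedge q)}.
\]
It also gives $|\psi_\sigma(\eps)-\eps|\lesssim|\eps|(1\wedge|\eps/\sigma|^{2p})$. As $\E[\eps|x]=0$, we obtain $\|h\|_\rho\lesssim\sigma^{-(2p\wedge(q-1))}$.

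We have $\Phi(\eps)\lesssim B+|\eps|$, so under \eqref{moment} condition (A2) holds with $H\cong1$. Under \eqref{heavy} we also have $\Phi\lesssim\sigma$, and (A2) holds with $H\cong\sigma$. By \eqref{ncond}, $\Delta\lesssim T^{-r}$ and $\ell^2\sqrt{\ell/(n\la)}\le1$.

In (i), both $\omega$ and $\|h\|_\rho$ are $O(T^{-r})$. In (ii), $h=0$ because $\psi_\sigma$ is odd, and $\omega\ell^2\lesssim T^{\vartheta-r}$. In both cases
\[
\theta\ell^2\lesssim1,\qquad A\lesssim\ell T^{-r},\qquad\|h\|_\rho+\omega\ell\la^\vartheta\lesssim T^{-r}.
\]
Since $\ell\ge\log N$, Proposition \ref{T3} applies for large $N$, and the right side of \eqref{expansion} is $O(T^{-r})$. Adding the bounds for $b_t$, $h_t$ and $\cT_{1,t,u}$ gives $\|f_{t,D_u}-f_\rho\|_{(t)}\lesssim T^{-r}\log\frac2\delta$. This is \eqref{opt}.

In (iii), $h$ is a constant function. By dominated convergence,
\[
\sigma^{2p}h=\E\big[\sigma^{2p}(\psi_\sigma(\eps)-\eps)\big]\longrightarrow-a\,\E[\eps|\eps|^{2p}]\ne0\qquad(\sigma\to\infty).
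\]
So $|h|\cong\sigma^{-2p}$. Since $L_K1\ne0$, there is a unit eigenfunction $\phi\in L^2_{\rho_{\mathcal X}}$ of $L_K$ with eigenvalue $\mu>0$ and $\int\phi\,d\rho_{\mathcal X}\ne0$. Therefore
\[
\|h_t\|_\rho\ge\big(1-(1-\eta\mu)^t\big)\,|h|\,\Big|\int\phi\,d\rho_{\mathcal X}\Big|\gtrsim\sigma^{-2p}.
\]
Both $\omega$ and $|h|$ are $O(T^{-1/2-\nu})$, so $\theta\ell^2\lesssim1$ and Proposition \ref{T3} applies. The right side of \eqref{expansion} is $O(T^{-r})+o(\sigma^{-2p})$. With probability at least $1-\delta/2$ we also have $\|b_t+\cT_{1,t,u}\|_\rho\lesssim T^{-r}\log\frac2\delta$. The triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Let $\bar f_j=\frac1m\sum_vf_{j,D_v}$. The columns of $\M$ sum to one. Hence $\bar f_j$ satisfies \eqref{pert} for a single agent holding all of $D$, with $\chi(\xi)=\xi$ and
\[
e_j(z)=\big(\psi_\sigma(\xi)-\xi\big)+\big(f_{j,D_v}(x)-\bar f_j(x)\big),\qquad\xi=f_{j,D_v}(x)-y,\quad z\in D_v.
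\]
For this one-agent scheme the local sample size is $N$, the network quantity $\Gamma$ vanishes, and $\Delta\cong T^{-r}$. We work on the event of Lemma \ref{noise} for this scheme.

Let $g_{i,v}=\frac1n\sum_{D_v}\psi_\sigma(f_{i,D_v}(x)-y)K_x$. Iterating \eqref{alg} gives
\[
f_{j,D_u}-\bar f_j=-\eta\sum_{k=1}^j\sum_v\big([\M^k]_{uv}-\tfrac1m\big)g_{j-k,v}.
\]
If $\|f_{i,D_v}-\wt f_i\|_K\le2$, then \eqref{ball} and $|\psi_\sigma(\xi)|\lesssim|\xi|$ give $\|g_{i,v}\|_K\le C_4\ell$. For large $N$ we have $C_4\eta\tau\ell\le1$. Induction on $i$ now shows that
\begin{equation}\label{cons}
\max_{i\le j}\|\bar f_i-\wt f_i\|_K\le1\quad\Longrightarrow\quad\max_{i\le j}\max_v\|f_{i,D_v}-\bar f_i\|_K\le C_4\eta\tau\ell\le1.
\end{equation}
By \eqref{cons}, \eqref{rough} and Lemma \ref{noise}, the perturbations are $\beta$-admissible with $\beta=C(\sigma^{-2p}+\eta\tau\ell)$. The hypotheses give $\ell\beta\lesssim T^{-r}\log^2\frac2\delta$, and $N\la\cong T^{2r+s-1}$. So Proposition \ref{T3} applies. Together with Proposition \ref{T1}, it shows that with probability at least $1-\delta$ the premise of \eqref{cons} holds for $j=t$, and
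\[
\|\bar f_t-f_\rho\|_{(t)}\lesssim T^{-r}\log^2\frac2\delta.
\]
Finally, \eqref{cons} gives $\max_u\|f_{t,D_u}-\bar f_t\|_{(t)}\lesssim\eta\tau\ell\lesssim T^{-r}\log\frac2\delta$. Adding the two bounds completes the proof.
\end{proof}

\end{document}
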